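\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,theorem,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof for Decentralized Coded Caching \\ with MDS Coded Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short, self-contained proof of the rate that Wei and Ulukus obtained for decentralized coded caching with maximum distance separable (MDS) coded prefetching. Their scheme omits some multicast messages, and its correctness rests on an identity of Yu, Maddah-Ali and Avestimehr. We index the messages by lists of users, with repetitions allowed. The identity then follows from one observation: the $i$th term of a message depends on the $i$th user only through the file that this user requests. We show that all users decode for every outcome of the random placement. We also show that, as the file size grows with all other parameters fixed, the excess of the worst-case rate over the Wei--Ulukus expression tends to zero in probability.
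\end{abstract}

\section{Introduction}

Consider a server that holds $N$ files and broadcasts over a noiseless link to users whose caches have room for $M$ files each. The caches are filled in a placement phase, before any request is known. In a later delivery phase, $K$ of the users ask for one file each. The server must then send enough for each of them to rebuild its file with the help of its cache, and it aims to send as little as possible.

This problem is introduced in \cite{mn14}, which shows that coordinated caches allow one coded message to serve several users. Reference \cite{mn15} obtains a gain of the same kind when the users fill their caches independently at random, which is known as \textit{decentralized coded caching}. Reference \cite{yma} shortens the delivery in both settings when requests coincide. It appoints one \textit{leader} for each requested file, and omits every message that serves no leader.

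In these works the caches hold uncoded parts of the files. Wei and Ulukus \cite{wu} instead encode each file with an MDS code before the random placement; see also \cite{rmm}. The server sends the messages that serve many users first, and stops once everyone has enough coded symbols. The resulting rate is given in \cite[Theorem 1]{wu}. The proof there counts symbols as if each user received every message meant for it. To cover the omitted messages one must add \cite[Lemma 1]{yma}, which is the main difficulty, and this combination is the simplest earlier proof that we know. That lemma is proved by summing over a family of alternative leader sets, splitting the sum by file, and factoring the family once for each file. Generalizations of the lemma appear in \cite{zt,wsjtc,mt}.

In this work, we prove the theorem of \cite{wu} without these families of sets and without grouping the users by file. We write an omitted message as a list of users, and let each entry either stay or be replaced by its leader. The resulting messages sum to zero, one position of the list at a time. Since the argument applies to a single symbol of each message, truncated messages and segments of unequal sizes need no separate treatment in the decoding.

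The scheme and the way of counting its symbols are due to \cite{wu}, and the identity that we arrive at is that of \cite{yma}. Our contribution is the shorter derivation of this identity, together with error terms that make the count rigorous. The parity fact that we use is classical: a function of binary variables that ignores one of them sums to zero modulo $2$. It underlies the decoding of Reed--Muller codes \cite{reed}, and these codes have recently been used to carry the scheme of \cite{yma} over to hotplug caching \cite{tun}.

\section{System Model and Background}

We write $[K]=\{1,\dots,K\}$. Each of the files $W_1,\dots,W_N$ consists of $F$ symbols of a finite field of characteristic $2$, so that addition is the bitwise XOR $\oplus$. Fix a real number $r\ge1$ and put $L=\lceil rF\rceil$. An $(L,F)$ MDS code maps $W_n$ to a coded file $W'_n$ of $L$ symbols, any $F$ of which determine $W_n$. Such a code exists when the field has at least $L$ elements: evaluate a polynomial of degree less than $F$ at $L$ distinct points \cite{rs}.

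Each of $K'$ users stores at most $MF$ symbols. A set of $K$ users, chosen independently of the placement and relabeled as $[K]$, then requests the files $W_{d_1},\dots,W_{d_K}$. As usual, the requests and the positions of the cached symbols are known to all. The worst-case normalized rate $R$ is the number of transmitted symbols divided by $F$, maximized over $(d_1,\dots,d_K)$. It is random because the placement is.

For $T\subseteq[K]$, the \textit{segment} $W'_{n,T}$ is the sequence of those symbols of $W'_n$ that are cached by the users in $T$ and by no other user in $[K]$. The multicast message for a nonempty set $S\subseteq[K]$ is
\begin{align} \label{message}
Y_S=\bigoplus_{k\in S}W'_{d_k,S\setminus\{k\}},
\end{align}
where segments are padded with zeros as needed \cite{mn15}. A user $k\in S$ has cached every term of \eqref{message} except its own. Hence $Y_S$ gives it $W'_{d_k,S\setminus\{k\}}$, symbol by symbol.

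The set $\mathcal{U}$ of leaders contains exactly one user for each requested file, and $Y_S$ is sent only if $S$ meets $\mathcal{U}$. The next example shows how the other messages are recovered.

\begin{example} \label{ex1}
\normalfont Let $N=2$ and $K=4$, and call the coded files $B$ and $C$. Users $1$ and $3$ want $B$, users $2$ and $4$ want $C$, and $\mathcal{U}=\{1,2\}$. Among the messages for two users, only $Y_{\{3,4\}}=B_4\oplus C_3$ is omitted. It equals
\begin{align*}
(B_4\oplus C_1)\oplus(B_2\oplus C_3)\oplus(B_2\oplus C_1),
\end{align*}
which is $Y_{\{1,4\}}\oplus Y_{\{2,3\}}\oplus Y_{\{1,2\}}$. \QEDA
\end{example}

In general, \cite[Lemma 1]{yma} shows that a set $S$ with no leader satisfies
\begin{align} \label{yma_id}
\bigoplus_{V}Y_{(S\cup\mathcal{U})\setminus V}=0,
\end{align}
where $V$ runs over the subsets of $S\cup\mathcal{U}$ that contain exactly one user for each requested file. We quote \eqref{yma_id} for comparison and do not use it.

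\section{A Short Proof of the Achievable Rate}

We first look at Example~\ref{ex1} again, in a way that contains the whole idea.

\begin{example} \label{ex2}
\normalfont Let $y(k_1,k_2)$ be the message for users $k_1$ and $k_2$, with the term wanted by $k_1$ written first. Start from the omitted pair $(3,4)$, and either keep each entry or replace it by its leader:
\begin{align*}
y(3,4)&=B_4\oplus C_3, & y(3,2)&=B_2\oplus C_3,\\
y(1,4)&=B_4\oplus C_1, & y(1,2)&=B_2\oplus C_1.
\end{align*}
The first term is constant in each column, and the second is constant in each row. The four messages therefore sum to zero.

Now suppose that all four users want $B$, and that $\mathcal{U}=\{1\}$. The same rule gives
\begin{align*}
y(3,4)&=B_4\oplus B_3, & y(3,1)&=B_1\oplus B_3,\\
y(1,4)&=B_4\oplus B_1, & y(1,1)&=B_1\oplus B_1.
\end{align*}
The sum is zero for the same reason. The entry $y(1,1)$ is not a message, but it vanishes, so every user knows it. Thus, once repeated entries are allowed, it no longer matters which users share a request. \QEDA
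\end{example}

Algorithm~\ref{alg} is the scheme of \cite[Algorithm 1]{wu}, written one symbol at a time. We say that $W'_{n,T}$ has \textit{level} $j$ if $|T|=j-1$, and we let $m_j$ be the largest size of a segment of level $j$. The \textit{missing} segments of user $k$ are the $W'_{d_k,T}$ with $k\notin T$. There are $\binom{K-1}{j-1}$ of them at level $j$, and $2^{K-1}$ in all.

The description in \cite{wu} treats all segments of a level as having one size $seg$, and so keeps a single counter $acc$. If the sizes do agree, iteration $j$ below sends $\min\{seg,(F-acc)/\binom{K-1}{j-1}\}$ symbols of each message, rounded up, as prescribed there. For finite $F$ the sizes fluctuate, so we pad with zeros and keep one counter for each user.

\begin{algorithm}
\caption{The scheme of \cite{wu}, symbol by symbol}\label{alg}
\begin{algorithmic}[1]
\Procedure{Prefetching}{$r$}
\State encode each $W_n$ into $W'_n$ with an $(L,F)$ MDS code
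\State independently for each user and each $n$, cache a uniformly random set of $c=\lfloor MF/N\rfloor$ symbols of $W'_n$
\EndProcedure
\Statex
\Procedure{Delivery}{$d_1,\dots,d_K$}
\State choose the leaders $\mathcal{U}$, and set $acc_k\gets c$ for all $k$
\For{$j=K,K-1,\dots,1$} \Comment{iteration $j$}
\For{$p=1,\dots,m_j$} \Comment{round $(j,p)$}
\State \textbf{if} $acc_k\ge F$ for all $k$ \textbf{then return}
\State send the $p$th symbol of $Y_S$ for every $S\subseteq[K]$ with $|S|=j$ and $S\cap\mathcal{U}\ne\emptyset$
\State for each $k$, add to $acc_k$ the number of missing segments of user $k$ of level $j$ and size at least $p$
\EndFor
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma} \label{lem}
For any caches and any requests, round $(j,p)$ gives each user the $p$th symbol of each of its missing segments of level $j$.
\end{lemma}
\begin{Proof}
It suffices to recover the $p$th symbol of $Y_S$ for every $S$ of size $j$. Let $w(n,T)$ be the $p$th symbol of the padded segment $W'_{n,T}$ if $|T|=j-1$, and $0$ otherwise. For any list of $j$ users, distinct or not, define
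\begin{align} \label{list}
y(k_1,\dots,k_j)=\bigoplus_{i=1}^{j}w\big(d_{k_i},\{k_l:l\ne i\}\big).
\end{align}
If the entries are distinct, this is the $p$th symbol of $Y_{\{k_1,\dots,k_j\}}$. If two entries are equal, it is $0$, because their two terms cancel and the sets in all other terms are too small. Hence $y$ is known on every list that contains a leader.

Let $S=\{k_1,\dots,k_j\}$ contain no leader, and let $u_i$ be the leader with the same request as $k_i$. The $i$th term of \eqref{list} depends on the $i$th entry only through its request, so it does not change when that entry is switched between $k_i$ and $u_i$. Therefore
\begin{align} \label{cube}
\bigoplus_{v_1\in\{k_1,u_1\}}\cdots\bigoplus_{v_j\in\{k_j,u_j\}}y(v_1,\dots,v_j)=0.
\end{align}
Every list in \eqref{cube} other than $(k_1,\dots,k_j)$ contains a leader. Thus \eqref{cube} determines $y(k_1,\dots,k_j)$.
\end{Proof}

Deleting the lists with repeated entries from \eqref{cube} leaves the terms of \eqref{yma_id}, with $V$ made up of the replaced users and the unused leaders. Keeping these lists is what shortens the proof, since the sum then runs over a product of two-element sets.\footnote{Fields of odd order can be used if $\oplus$ is replaced by a signed sum, as is known from \cite{wsjtc}, and the same proof applies. In \eqref{list}, multiply the $i$th term by $(-1)^i$ and, when the other entries are distinct, by the sign of the permutation that sorts them. Send $y$ on the increasing lists that contain a leader. Exchanging two adjacent entries negates $y$, so $y$ vanishes on lists with a repetition and is again known on all lists with a leader. Equation \eqref{cube} holds with a factor $-1$ for each replaced entry. The proof of Theorem~\ref{thm} is unchanged.}

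We can now prove \cite[Theorem 1]{wu}. Let $0\le M<N$, since nothing needs to be sent when $M=N$. Put $q=\frac{M}{rN}$ and $J=\min\{N,K\}$, and for $j\in[K]$ let
\begin{align}
a_j&=rq^{j-1}(1-q)^{K-j+1},\\
b_j&=\binom{K}{j}-\binom{K-J}{j},
\end{align}
with $0^0=1$. The function
\begin{align}
A(x)=\frac{M}{N}+\sum_{j=x}^{K}a_j\binom{K-1}{j-1}
\end{align}
is nonincreasing, with $A(1)=\frac MN+r(1-q)=r\ge1$ and $A(K+1)=\frac MN<1$. So there is a unique $s\in[K]$ with $A(s+1)<1\le A(s)$.

\begin{theorem} \label{thm}
Fix integers $N,K\ge1$ and real numbers $0\le M<N$ and $r\ge1$. Algorithm~\ref{alg} achieves the normalized rate
\begin{align} \label{rate}
R_{\mathrm{dec}}=\sum_{j=s+1}^{K}a_jb_j+\frac{1-A(s+1)}{\binom{K-1}{s-1}}\,b_s
\end{align}
in the following sense. For every outcome of the placement and all requests, each of the $K$ users recovers its file. For every $\epsilon>0$, the probability that $R>R_{\mathrm{dec}}+\epsilon$ tends to $0$ as $F\to\infty$.
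\end{theorem}
\begin{Proof}
By Lemma~\ref{lem}, user $k$ always holds at least $acc_k$ distinct symbols of $W'_{d_k}$. Either the algorithm stops because all counters have reached $F$, or it runs to the end and they all equal $L\ge F$. In both cases every user decodes by the MDS property.

Next we bound the number $\ell_j$ of rounds transmitted in iteration $j$. Let $\delta$ be the smallest number such that, for all $j\in[K]$, every segment of level $j$ has size within $\delta$ of $a_jF$. It does not depend on the requests. We have
\begin{align} \label{first}
\ell_j\le m_j\le a_jF+\delta,
\end{align}
so each segment of level $j$ has at least $\ell_j-2\delta$ symbols. If $\ell_j>0$, some user's counter is below $F$ just before round $(j,\ell_j)$. This counter includes the $c>\frac{MF}{N}-1$ cached symbols, all missing segments of level above $j$, and at least $\ell_j-1-2\delta$ symbols of each missing segment of level $j$. With $\Delta=2^K(\delta+1)$, it follows that
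\begin{align} \label{second}
F>A(j+1)F+\binom{K-1}{j-1}\ell_j-\Delta.
\end{align}
Since $A(j+1)\ge1$ for $j<s$, we obtain
\begin{align} \label{third}
\ell_s\le\frac{1-A(s+1)}{\binom{K-1}{s-1}}F+\Delta,\qquad \ell_j\le\Delta\ \ (j<s),
\end{align}
and these bounds are trivial for an iteration with no rounds. As $|\mathcal{U}|\le J$, a round of iteration $j$ sends at most $b_j$ symbols. Using \eqref{first} for $j>s$, \eqref{third} for $j\le s$, and $\sum_jb_j\le2^K$, we get
\begin{align} \label{total}
R\le R_{\mathrm{dec}}+\frac{4^K(\delta+1)}{F}.
\end{align}

Finally, we show that $\delta/F\to0$ in probability. The size of a segment of level $j$ is a sum of $L$ indicators, one for each position. Its mean is
\begin{align}
L\left(\frac cL\right)^{j-1}\left(1-\frac cL\right)^{K-j+1}=a_jF+O(1).
\end{align}
A user caches two given positions with probability at most $(c/L)^2$, and skips both with probability at most $(1-c/L)^2$. The users act independently, so distinct indicators have nonpositive covariance, and the variance of the size is at most $L$. Chebyshev's inequality, applied to the at most $N2^K$ segments, gives $\delta/F\to0$ in probability. The theorem now follows from \eqref{total}.
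\end{Proof}

\section{Numerical Results}

Table~\ref{tab} evaluates \eqref{rate} for $N=2$, $M=1$ and $r=2$. Its last row gives the rate when no message is omitted, that is, when $b_j$ is replaced by $\binom{K}{j}$. The values for $K=2$ and $K=3$ agree with \cite[Examples 2 and 3]{wu}. For the requests considered in those examples no message is omitted, so they do not need Lemma~\ref{lem}.

\begin{table}[h]
\caption{Normalized rates for $N=2$, $M=1$ and $r=2$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
$K$ & $2$ & $3$ & $4$ & $5$\\ \hline
$s$ & $1$ & $2$ & $2$ & $2$\\
$R_{\mathrm{dec}}$ & $5/8$ & $45/64$ & $287/384$ & $1549/2048$\\
no omission & $5/8$ & $45/64$ & $321/384$ & $1822/2048$
\end{tabular}
\end{table}

For uncoded prefetching, which is the case $r=1$, \eqref{rate} equals $3/4=288/384$ for every $K\ge2$. At $K=4$, the choice $r=2$ therefore beats this value only because the message of Example~\ref{ex1} can be omitted.

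\section{Conclusion}

We gave a self-contained proof of the Wei--Ulukus rate for decentralized coded caching with MDS coded prefetching, in the limit of large files. When the messages are indexed by lists of users, each omitted message is the sum of the known values obtained by replacing some of its users with their leaders. The rest of the proof is a count of rounds and a variance bound.

\end{document}
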